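# CONVERGENCE OF ADAPTIVE MULTIPRECONDITIONED CONJUGATE GRADIENTS IN TERMS OF LOCAL OUTLIER COUNTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Spillane's adaptive multipreconditioned conjugate gradient algorithm uses a test with threshold $\tau$ to choose between one search direction and one direction per preconditioner. Its convergence theorem gives a contraction factor $(1+\lambda_{\min}\tau)^{-1/2}$ when the test is passed, and no contraction when it fails. Both cases are improved here, in exact arithmetic and without changing the algorithm. First, any $p$ passed tests reduce the error by a factor $2(1+\sqrt{\lambda_{\min}\tau})^{-p}$, and this rate is optimal. Second, the error is halved after every $O(\sqrt K(M+\sqrt{\Lambda/\lambda_{\min}}))$ failed tests. Here $K$ measures the stability of a decomposition into patches of subdomains, $M$ bounds the number of outlying local modes in one patch, and $\Lambda$ bounds the spectrum without these modes. The dependence on $M\sqrt K$ is optimal. A similar bound holds for the variant with local tests. For balancing domain decomposition, $M$ counts GenEO eigenvectors, which need not be computed. The result is applied to diffusion with separated inclusions of subdomain size, boundedly many unknowns per patch, and a coarse space that contains a partition of unity constant on the inclusions. The iteration count is then bounded independently of the contrast and of the number $N$ of subdomains. On the same class, projected preconditioned CG can need $N/2$ iterations to halve the error.

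**Key words.** conjugate gradient, multipreconditioning, domain decomposition, robustness, scalability, BDD, GenEO

**AMS subject classifications.** 65F10, 65N30, 65N55

## 1. Introduction

This article concerns symmetric positive definite systems $Ax_*=b$ with a preconditioner of the form $H=\sum_{s=1}^N H^s$. In domain decomposition, each $H^s$ is a solve in one subdomain. The projected preconditioned conjugate gradient algorithm (PPCG) adds the single direction $Hr$ to its minimization space at each iteration, where $r$ is the residual. The multipreconditioned algorithm (MPCG) of Bridson and Greif [3] adds all the directions $H^sr$.

Spillane [12] introduced an adaptive algorithm that chooses between these two steps by comparing a computable ratio $t_i$ with a threshold $\tau$. Let $\lambda_{\min}$ be a lower bound for the spectrum of $HA$. The main convergence result [12, Theorem 3.2] is

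$$
t_i\ge\tau\quad\Longrightarrow\quad \|x_*-x_{i+1}\|_A\le(1+\lambda_{\min}\tau)^{-1/2}\,\|x_*-x_i\|_A. \tag{1.1}
$$

The test never fails if the spectrum lies below $1/\tau$ [12, Theorem 3.4]. How often it is passed in general is left open in [12, Remark 6]. The theory therefore gives no convergence rate on the ill-conditioned problems for which the method was designed, although experiments show that few multipreconditioned iterations are needed [2, 5, 12].

Several related bounds are available. Gauss–Radau quadrature bounds the CG error a posteriori from $\lambda_{\min}$ and the CG coefficients [10]. Accelerated rates in terms of the condition number can be proved without polynomials [7], and such proofs extend to exact minimization over larger spaces [4, 8]. Finer bounds for CG account for outlying eigenvalues and clusters [11, 15]. All of these bounds hold for PPCG, so they cannot explain why multipreconditioning is faster. The GenEO method [13] does guarantee fast convergence, but it solves an eigenvalue problem in each subdomain beforehand.

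Two improvements of (1.1) are proved here. Suppose that $p$ of the first $k$ tests are passed and $f=k-p$ are failed, in any order. Then

$$
\frac{\|x_*-x_k\|_A}{\|x_*-x_0\|_A}\le\min\Big\{2\big(1+\sqrt{\lambda_{\min}\tau}\big)^{-p},\ 2^{-\lfloor f/(16\Theta)\rfloor}\Big\},
\qquad \Theta=\sqrt K\Big(M+\sqrt{\Lambda/\lambda_{\min}}\Big). \tag{1.2}
$$

The first bound needs only the assumptions of [12]. In the second, which is the main result, the constants are defined by assumptions (A5) and (A6) of section 3. A few outlying modes are set aside in each subdomain, and $\Lambda$ bounds the spectrum that remains. The subdomains are grouped into patches that give a decomposition of the energy with stability constant $K$. Finally, $M$ bounds the number of outlying modes in a single patch. The largest eigenvalue of $HA$ and the total number of outliers do not appear. Such constants always exist, and the bound is useful when small patches give a moderate $K$.

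To the best of our knowledge, (1.2) is the first bound for MPCG or adaptive MPCG in which outliers are counted per patch. It rests on the fact that the residual can be anomalously large in a given subdomain only a few times. Different patches may be well behaved at different iterations, and the proof combines these iterations.

The article is organized as follows. Section 2 recalls the algorithm and treats passed tests. Section 3 proves the main result for the global and local tests. Section 4 evaluates the constants for balancing domain decomposition (BDD). Section 5 gives examples that separate the algorithm from PPCG and establish the optimality statements. Exact arithmetic is assumed throughout.

## 2. Adaptive multipreconditioned conjugate gradient

For a symmetric positive semidefinite matrix $B$, write $\|v\|_B^2=\langle v,Bv\rangle$. Four assumptions are made.

- **(A1)** $A=\sum_{s=1}^N A^s\in\mathbb R^{n\times n}$ is positive definite, and each $A^s$ is symmetric positive semidefinite.
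- **(A2)** $H=\sum_{s=1}^N H^s$, and each $H^s$ is symmetric positive semidefinite.
- **(A3)** $U\in\mathbb R^{n\times n_0}$ has full rank, with $0\le n_0<n$. Set $\mathcal R=\operatorname{Ker}(U^\top)$.
- **(A4)** There is $\lambda_{\min}>0$ such that $\|r\|_H^2\ge\lambda_{\min}\|r\|_{A^{-1}}^2$ for all $r\in\mathcal R$.

These follow from the assumptions of [12]. If no splitting of $A$ is given, one may take $A^s=A/N$.

Let $\Pi$ be the $A$-orthogonal projection with kernel $\operatorname{range}(U)$. The *preconditioned operator* is $\Pi HA$ restricted to $\operatorname{range}(\Pi)=A^{-1}\mathcal R$. Its eigenvalues are those of the form $\|r\|_H^2$ relative to $\|r\|_{A^{-1}}^2$ on $\mathcal R$.

### 2.1. Description of the algorithm and known results

The following describes Algorithms 2 and 3 of [12] through their minimization spaces. The equivalence is given by Theorems 3.1 and 3.6 and equation (3.1) of [12].

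**Adaptive MPCG**, with initial guess $x_{00}$ and threshold $\tau\in(0,\infty]$. The iterate $x_i$ minimizes $\|x_*-x\|_A$ over $x_{00}+V_i$, where

$$
V_0=\operatorname{range}(U),\qquad V_{i+1}=V_i+\operatorname{range}(Z_i).
$$

Write $d_i=x_*-x_i$, $r_i=Ad_i$, $w_i=x_{i+1}-x_i$, and

$$
t_i=\frac{\|w_i\|_A^2}{\|r_{i+1}\|_H^2},\qquad t_i^s=\frac{\|w_i\|_{A^s}^2}{\|r_{i+1}\|_{H^s}^2}.
$$

A quotient with zero denominator is read as $+\infty$. The first block is $Z_0=Hr_0$, and the next ones are chosen by one of two rules.

- *Global test.* If $t_i\ge\tau$, the test is *passed* and $Z_{i+1}=Hr_{i+1}$. Otherwise it is *failed* and $Z_{i+1}=[H^1r_{i+1}|\cdots|H^Nr_{i+1}]$.
- *Local tests.* The columns of $Z_{i+1}$ are $Hr_{i+1}$ and those $H^sr_{i+1}$ for which $t_i^s<\tau$.

The algorithm stops if it reaches $x_*$, so only indices $k$ with $x_k\ne x_*$ are considered. For $\tau=\infty$, every iteration after the first is an MPCG iteration. The following properties hold.

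1. $r_i\perp V_i$. In particular, $r_i\in\mathcal R$ and $\langle r_i,w_j\rangle=0$ for $j<i$.
2. Since $Aw_i=r_i-r_{i+1}$, the relations $\langle r_i,w_j\rangle=0$ for $j<i$ imply that $w_0,\dots,w_{k-1},d_k$ are pairwise $A$-orthogonal. Hence
$$
\|d_0\|_A^2-\|d_k\|_A^2=\sum_{j<k}\|w_j\|_A^2,\qquad \langle r_i,d_k\rangle=\|d_k\|_A^2\quad(i\le k). \tag{2.1}
$$
3. Since $Hr_i\in V_{i+1}$, the residuals are pairwise $H$-orthogonal.
4. If $H^sr_i$ is a column of $Z_i$, then $\langle H^sr_i,r_j\rangle=0$ for all $j>i$.

### 2.2. Monitoring the error over several iterations

Estimate (1.1) comes from the energy identity in (2.1), also used in [1], and from (A4) applied to one residual. Applying (A4) to a combination of residuals gives more.

**Theorem 2.1.** *Assume (A1)–(A4). For either variant of the algorithm, define*

$$
\xi_0=0,\qquad \xi_{i+1}=\xi_i+\sqrt{\lambda_{\min}t_i\,(1+\xi_i^2)}. \tag{2.2}
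$$

*Then*

$$
\frac{\|d_k\|_A}{\|d_0\|_A}\le\frac1{\sqrt{1+\xi_k^2}}\le 2\prod_{i=0}^{k-1}\frac1{1+\sqrt{\lambda_{\min}t_i}}. \tag{2.3}
$$

*In particular, if $t_i\ge\tau$ for $p$ of the indices $i<k$, the relative error is at most $2(1+\sqrt{\lambda_{\min}\tau})^{-p}$.*

*Proof.* Let $\bar r=\sum_{i<k}(\xi_{i+1}-\xi_i)r_{i+1}$. Since $d_{i+1}=d_i-w_i$, summation by parts gives

$$
A^{-1}\bar r=\xi_kd_k+\sum_{i<k}\xi_iw_i .
$$

Properties 2 and 3, (2.2), and the definition of $t_i$ yield

$$
\|\bar r\|_{A^{-1}}^2=\xi_k^2\|d_k\|_A^2+\sum_{i<k}\xi_i^2\|w_i\|_A^2,\qquad
\|\bar r\|_H^2=\lambda_{\min}\sum_{i<k}(1+\xi_i^2)\|w_i\|_A^2 .
$$

By (A4) and (2.1), $\xi_k^2\|d_k\|_A^2\le\|d_0\|_A^2-\|d_k\|_A^2$. This is the first inequality.

For $\theta,\varphi\ge0$,

$$
\sinh(\theta+\varphi)-\sinh\theta=(\cosh\varphi-1)\sinh\theta+\sinh\varphi\cosh\theta\le(e^\varphi-1)\cosh\theta .
$$

The right-hand side of (2.2) increases with $\xi_i\ge0$. By induction, $\xi_k\ge\sinh\theta_k$, where $\theta_k=\sum_{i<k}\ln(1+\sqrt{\lambda_{\min}t_i})$. Therefore $\sqrt{1+\xi_k^2}\ge\cosh\theta_k\ge e^{\theta_k}/2$. □

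For $k=1$, the first inequality in (2.3) reduces to (1.1). For the values $\lambda_{\min}=1$ and $\tau=0.1$ used in [12], the factor per passed test improves from $0.953$ to $0.760$. A reduction by $10^{-6}$ is then guaranteed after 53 passed tests instead of 290. With local tests, $t_i\ge\tau$ holds whenever $t_i^s\ge\tau$ for all $s$.

The same orthogonality relations give a first count of the failed tests. It extends [12, Theorem 3.4], which corresponds to $m=0$.

**Proposition 2.2.** *Assume (A1)–(A4). If the preconditioned operator has $m$ eigenvalues larger than $1/\tau$, counted with multiplicity, then the global test fails at most $2m$ times.*

*Proof.* If $t_i<\tau$, then $\|Aw_i\|_H^2=\|r_i\|_H^2+\|r_{i+1}\|_H^2>\|w_i\|_A^2/\tau$. For indices of the same parity, the vectors $Aw_i\in\mathcal R$ are orthogonal for both $H$ and $A^{-1}$. The Rayleigh quotient thus exceeds $1/\tau$ on the span of those that correspond to failed tests. By the min–max principle, there are at most $m$ of each parity. □

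In heterogeneous media, $m$ can be proportional to $N$. To avoid this dependence one must use property 4, which has played no role so far.

## 3. Main result: Convergence when the test fails

Two further assumptions define the constants in the result.

**(A5)** There are symmetric positive semidefinite matrices $G^s$ and $L^s$, with $\operatorname{rank}(L^s)\le m_s$, and a number $\Lambda\ge0$, such that for all $r\in\mathcal R$

$$
\|r\|_{H^s}^2=\|r\|_{G^s}^2+\|r\|_{L^s}^2\quad(s=1,\dots,N),\qquad \sum_{s=1}^N\|r\|_{G^s}^2\le\Lambda\|r\|_{A^{-1}}^2 .
$$

**(A6)** There is a finite family of *patches* $\omega_c\subset\{1,\dots,N\}$, with each $s$ in at most $\nu$ of them, such that the spaces $Y_c=\{y:\ A^sy=0\text{ for all }s\notin\omega_c\}$ have two properties.

- (a) For $r\in\mathcal R$ and $y\in Y_c$, $\ \lambda_{\min}\langle r,y\rangle^2\le\|y\|_A^2\sum_{s\in\omega_c}\|r\|_{H^s}^2$.
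- (b) For some $C_0\ge1$, every $y\in\mathbb R^n$ can be written as $y=u+\sum_cy_c$ with $u\in\operatorname{range}(U)$, $y_c\in Y_c$, and $\sum_c\|y_c\|_A^2\le C_0\|y\|_A^2$.

Assumption (A5) says that removing $m_s$ modes from each $H^s$ brings the spectrum down to at most $\Lambda$. Part (a) of (A6) is a local form of (A4), and it is automatic for BDD. Part (b) is the stable decomposition of Schwarz theory [14, Chapter 2], for exact solvers on the patches. It does not involve $H$.

Both assumptions can always be met. For (A5) one may take $L^s=0$, or $G^s=0$. For (A6) one may take the single patch $\{1,\dots,N\}$, with $\nu=C_0=1$. The algorithm uses none of these objects, so the result below holds for all admissible choices at once.

### 3.1. Presentation of the result

Let $M\ge1$ be an integer with $\sum_{s\in\omega_c}m_s\le M$ for every $c$, and set

$$
K=\nu C_0,\qquad \Theta=\sqrt K\Big(M+\sqrt{\Lambda/\lambda_{\min}}\Big).
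$$

**Theorem 3.1.** *Assume (A1)–(A6), and let $\tau\in(0,\infty]$.*

1. *With the global test, if $f$ of the tests $t_0,\dots,t_{k-1}$ are failed, then*
$$
\|d_k\|_A\le2^{-\lfloor f/(16\Theta)\rfloor}\|d_0\|_A .
$$
2. *With the local tests, whatever their outcomes,*
$$
\|d_k\|_A\le2^{-\lfloor k/T\rfloor}\|d_0\|_A,\qquad T=24\Big(\Theta+\frac{K}{\lambda_{\min}\tau}\Big).
$$

**Corollary 3.2.** *Assume (A1)–(A6), and let $0<\varepsilon<1$. With the global test, $\|d_k\|_A\le\varepsilon\|d_0\|_A$ as soon as*

$$
k\ge\frac{\ln(2/\varepsilon)}{\ln(1+\sqrt{\lambda_{\min}\tau})}+16\,\Theta\,\lceil\log_2(1/\varepsilon)\rceil .
$$

*For every $\tau$, the second term bounds the number of multipreconditioned iterations performed to reach this accuracy.*

*Proof.* By Theorem 2.1, the accuracy is reached once the number of passed tests attains the first term, if $\tau<\infty$. For $\tau=\infty$, no test is passed and the first term is read as $0$. By Theorem 3.1, the accuracy is also reached once the number of failed tests attains the second term. □

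### 3.2. Each subdomain is exceptional only a few times

The two variants are treated together through the following definition. For any vectors $x_0,\dots,x_q$, define $d_i$, $r_i$, and $w_i$ as in section 2.1. Given $\eta\ge0$, the sequence is called *$\eta$-admissible* if there are sets $F^s\subset\{1,\dots,q\}$ such that

- **(P1)** $r_i\in\mathcal R$ for all $i$, and $\langle r_i,w_j\rangle=0$ for $j<i$;
- **(P2)** $\langle r_i,H^sr_j\rangle=0$ for distinct $i,j\in F^s$;
- **(P3)** $\sum_{s:\,i\notin F^s}\|r_i\|_{H^s}^2\le\eta\|w_{i-1}\|_A^2$ for $1\le i\le q$.

Property 2 of section 2.1 follows from (P1). Consecutive terms of an $\eta$-admissible sequence again form an $\eta$-admissible sequence.

**Lemma 3.3.** *Assume (A5), and let $x_0,\dots,x_q$ be $\eta$-admissible. There are sets $E^s\subset F^s$ with $\#E^s\le4m_s$ such that*

$$
\sum_{s:\,i\in F^s\setminus E^s}\|r_i\|_{H^s}^2\le4(\Lambda+\eta)\|w_i\|_A^2\qquad(1\le i\le q-1). \tag{3.1}
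$$

*Proof.* Put $\epsilon_j^s=\|r_j\|_{H^s}^2$ if $j\notin F^s$, and $\epsilon_j^s=0$ otherwise. Let $E^s$ be the set of $i\in F^s$ with $i\le q-1$ and

$$
\|r_i\|_{H^s}^2>4\big(\|Aw_i\|_{G^s}^2+\epsilon_{i+1}^s\big). \tag{3.2}
$$

Summing the opposite inequality over $s$, and using (A5) and (P3), gives (3.1). It remains to count $E^s$.

Fix $s$. For $i\in F^s$, set $a_i=\|r_i\|_{L^s}^2/\|r_i\|_{H^s}^2$, with $a_i=0$ if the denominator vanishes. Let $X$ have the columns $r_i/\|r_i\|_{H^s}$, for those $i\in F^s$ with nonzero denominator. By (P2), $X^\top H^sX=I$. By (A5), the matrix $X^\top L^sX$ has its eigenvalues in $[0,1]$ and has rank at most $m_s$. Taking its trace,

$$
\sum_{i\in F^s}a_i\le m_s. \tag{3.3}
$$

Let $i\in E^s$. If $i+1\notin F^s$, then $r_i=Aw_i+r_{i+1}$ and (3.2) give

$$
\|r_i\|_{G^s}^2\le2\|Aw_i\|_{G^s}^2+2\epsilon_{i+1}^s<\tfrac12\|r_i\|_{H^s}^2,
$$

so $a_i>1/2$.

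If $i+1\in F^s$, then $\|Aw_i\|_{H^s}^2=\|r_i\|_{H^s}^2+\|r_{i+1}\|_{H^s}^2$ by (P2). By (3.2), $\|Aw_i\|_{G^s}^2$ is less than a quarter of this quantity. Hence

$$
\tfrac34\|Aw_i\|_{H^s}^2<\|Aw_i\|_{L^s}^2\le\big(\sqrt{a_i}\,\|r_i\|_{H^s}+\sqrt{a_{i+1}}\,\|r_{i+1}\|_{H^s}\big)^2\le(a_i+a_{i+1})\|Aw_i\|_{H^s}^2,
$$

so $a_i+a_{i+1}>1/2$.

Add these inequalities over $i\in E^s$. Each $a_j$ occurs at most twice, so (3.3) gives $\#E^s/2\le2m_s$. □

### 3.3. Convergence results

There may be no iteration at which all subdomains are nonexceptional. The next lemma avoids the need for one by averaging the residuals over time, with weights that depend on the patch.

**Lemma 3.4.** *Assume (A1)–(A6). Let $k$ be a positive multiple of $8M$, and let $x_0,\dots,x_{k+1}$ be $\eta$-admissible. With $\beta=K\eta/\lambda_{\min}$,*

$$
k\,\|d_{k+1}\|_A\le\big(4\Theta+\sqrt{8k\beta}\big)\big(\|d_0\|_A^2-\|d_{k+1}\|_A^2\big)^{1/2}. \tag{3.4}
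$$

*Proof.* Write $d=d_{k+1}$ and $W=\sum_{j=0}^k\|w_j\|_A^2=\|d_0\|_A^2-\|d\|_A^2$. Sums over $i$ are restricted to $1\le i\le k$.

*Choice of the weights.* Split $\{1,\dots,k\}$ into intervals of $8M$ consecutive integers. For each patch let $B_c=\bigcup_{s\in\omega_c}E^s$, so that $\#B_c\le4M$ by Lemma 3.3. On an interval that contains $g$ elements of $B_c$, define

$$
\theta_i^c=0\quad(i\in B_c),\qquad \theta_i^c=\frac{8M}{8M-g}\quad(i\notin B_c).
$$

Then $0\le\theta_i^c\le2$. On this interval the numbers $\theta_i^c-1$ have sum zero, and their squares have sum $g+g^2/(8M-g)\le2g$. Consequently,

$$
\sum_i(\theta_i^c-1)^2\le8M,\qquad \sum_i(\theta_i^c)^2\le2k. \tag{3.5}
$$

For $i$ in the interval $\{i_0,\dots,i_1\}$, set

$$
v_i=x_i-\tfrac12(x_{i_0}+x_{i_1})=\tfrac12\sum_{j=i_0}^{i-1}w_j-\tfrac12\sum_{j=i}^{i_1-1}w_j .
$$

The $w_j$ are $A$-orthogonal, so $\|v_i\|_A^2=\frac14\sum_{j=i_0}^{i_1-1}\|w_j\|_A^2$. Therefore

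$$
\sum_i\|v_i\|_A^2\le2MW. \tag{3.6}
$$

Define $\bar r_c=\sum_i\theta_i^cr_i\in\mathcal R$ and $z_c=\sum_i(\theta_i^c-1)v_i$. On each interval, $r_i+Av_i$ is constant and the $\theta_i^c-1$ have sum zero. Thus $\sum_ir_i=\bar r_c+Az_c$ for every $c$.

Decompose $d=u+\sum_cy_c$ as in (A6)(b). By (2.1) and $r_i\perp u$,

$$
k\|d\|_A^2=\sum_i\langle r_i,d\rangle=\sum_c\langle Az_c,y_c\rangle+\sum_c\langle\bar r_c,y_c\rangle. \tag{3.7}
$$

*The first sum in (3.7).* By the Cauchy–Schwarz inequality and (3.5), $\|z_c\|_{A^s}^2\le8M\sum_i\|v_i\|_{A^s}^2$. The right-hand side does not depend on $c$, so (3.6) gives

$$
\sum_c\sum_{s\in\omega_c}\|z_c\|_{A^s}^2\le8M\nu\sum_i\|v_i\|_A^2\le16M^2\nu W .
$$

Since $y_c\in Y_c$, we have $\langle Az_c,y_c\rangle=\sum_{s\in\omega_c}\langle z_c,A^sy_c\rangle$. Another application of the Cauchy–Schwarz inequality yields

$$
\sum_c\langle Az_c,y_c\rangle\le4M\sqrt{KW}\,\|d\|_A. \tag{3.8}
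$$

*The second sum in (3.7).* For $s\in\omega_c$, split $\bar r_c$ according to whether $i\in F^s$. The weights $\theta_i^c$ vanish on $E^s$, so (P2) gives

$$
\Big\|\sum_{i\in F^s}\theta_i^cr_i\Big\|_{H^s}^2\le4\sum_{i\in F^s\setminus E^s}\|r_i\|_{H^s}^2 .
$$

For the other part, (3.5) gives

$$
\Big\|\sum_{i\notin F^s}\theta_i^cr_i\Big\|_{H^s}^2\le2k\sum_{i\notin F^s}\|r_i\|_{H^s}^2 .
$$

Sum over $c$ and $s\in\omega_c$, and use (3.1), (P3), and the triangle inequality. Since $k\ge8$,

$$
\Big(\sum_c\sum_{s\in\omega_c}\|\bar r_c\|_{H^s}^2\Big)^{1/2}\le\big(4\sqrt{\Lambda+\eta}+\sqrt{2k\eta}\big)\sqrt{\nu W}\le\big(4\sqrt\Lambda+\sqrt{8k\eta}\big)\sqrt{\nu W}.
$$

Both parts of (A6) now give

$$
\sum_c\langle\bar r_c,y_c\rangle\le\lambda_{\min}^{-1/2}\big(4\sqrt\Lambda+\sqrt{8k\eta}\big)\sqrt{KW}\,\|d\|_A. \tag{3.9}
$$

Inserting (3.8) and (3.9) into (3.7) proves (3.4). □

*Proof of Theorem 3.1.* In Lemma 3.4, suppose that

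$$
k\ge\sqrt3\,\big(4\Theta+\sqrt{8k\beta}\big). \tag{3.10}
$$

Then $3\|d_{k+1}\|_A^2\le\|d_0\|_A^2-\|d_{k+1}\|_A^2$, so the error is halved in $k+1$ steps. Note also that $\Theta\ge M\ge1$.

*Global test.* Let $i_1<\dots<i_f$ be the indices such that $t_{i_l-1}$ is one of the $f$ failed tests. Consider the subsequence $x_0,x_{i_1},\dots,x_{i_f}$, with $F^s=\{1,\dots,f\}$ for all $s$. Property 1 gives (P1), property 4 gives (P2), and the sums in (P3) are empty. This subsequence is therefore $0$-admissible.

Since $4\sqrt3<7$, the least multiple of $8M$ that is at least $7\Theta$ satisfies (3.10) with $\beta=0$. The error is thus halved over each group of $q$ steps of the subsequence, for an integer $q\le7\Theta+8M+1\le16\Theta$. The error never increases, and the first statement follows.

*Local tests.* Take the whole sequence, with $F^s=\{i\ge1:\ t_{i-1}^s<\tau\}$. Properties 1 and 4 give (P1) and (P2). If $i\notin F^s$, then $\|r_i\|_{H^s}^2\le\|w_{i-1}\|_{A^s}^2/\tau$. Hence (P3) holds with $\eta=1/\tau$.

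Since $\sqrt{24k\beta}\le k/2+12\beta$, the least multiple of $8M$ that is at least $14\Theta+24\beta$ satisfies (3.10). The error is halved over each group of $q$ iterations, for an integer $q\le23\Theta+24\beta\le T$. □

## 4. Application: Balancing domain decomposition

### 4.1. Notation and verification of the assumptions

In BDD [9], the unknowns lie on the interface between $N$ nonoverlapping subdomains $\Omega^s$. Let $R^s$ be the restriction to the interface unknowns of $\Omega^s$, and let $S^s$ be the local Schur complement. Let $D^s$ be positive diagonal matrices with $\sum_sR^{s\top}D^sR^s=I$. Then

$$
A^s=R^{s\top}S^sR^s,\qquad H^s=R^{s\top}D^sS^{s\dagger}D^sR^s,\qquad \operatorname{range}(U)\supset\sum_sR^{s\top}D^s\operatorname{Ker}(S^s), \tag{4.1}
$$

where $\dagger$ is the Moore–Penrose inverse. Equality in the last relation defines the *natural coarse space*, which is the one used in [12]. Two subdomains are neighbors if they share an unknown. Let $\mathcal N$ be the largest number of neighbors of a subdomain, itself included.

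The GenEO eigenvalue problem [13] in subdomain $s$ is

$$
(D^s)^{-1}S^s(D^s)^{-1}p_j^s=\lambda_j^s\,R^sAR^{s\top}p_j^s. \tag{4.2}
$$

The next lemma puts the standard estimates of [9, 13] in the form needed here. It uses only (4.1), with $S^s$ symmetric positive semidefinite and $A$ positive definite.

**Lemma 4.1.** *For BDD, (A4) and (A6)(a) hold with $\lambda_{\min}=1$, for any patches. For any $\sigma>0$, (A5) holds with $\Lambda=\mathcal N/\sigma$ and with $m_s$ equal to the number of eigenvalues of (4.2) in $(0,\sigma]$.*

*Proof.* If $r\in\mathcal R$, then $D^sR^sr\in\operatorname{range}(S^s)$. Thus, for every $y$,

$$
|\langle r,y\rangle|=\Big|\sum_s\langle D^sR^sr,R^sy\rangle\Big|\le\sum_s\|r\|_{H^s}\|y\|_{A^s}.
$$

For $y\in Y_c$, only the terms with $s\in\omega_c$ remain, which proves (A6)(a). The choice $y=A^{-1}r$ proves (A4).

Choose the eigenvectors so that the $R^{s\top}p_j^s$ form an $A$-orthonormal basis of $\operatorname{range}(R^{s\top})$. For $r\in\mathcal R$,

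$$
\|r\|_{H^s}^2=\max_p\big(2\langle R^sr,p\rangle-\|(D^s)^{-1}p\|_{S^s}^2\big)=\sum_{\lambda_j^s>0}\frac{\langle r,R^{s\top}p_j^s\rangle^2}{\lambda_j^s}.
$$

Define $L^s$ by the terms with $\lambda_j^s\le\sigma$, and $G^s$ by the others. With $y=A^{-1}r$,

$$
\sigma\|r\|_{G^s}^2\le\sum_j\langle Ay,R^{s\top}p_j^s\rangle^2=\max_{0\ne z\in\operatorname{range}(R^{s\top})}\frac{\langle Ay,z\rangle^2}{\|z\|_A^2}\le\sum_{t\text{ neighbor of }s}\|y\|_{A^t}^2 .
$$

Summation over $s$ completes the proof. □

### 4.2. New bounds for media with inclusions

Only (A6)(b) remains to be checked. Consider $-\operatorname{div}(\alpha\nabla u)=g$ in the unit square or unit cube $\Omega$, with $u=0$ on $\partial\Omega$. It is discretized by $\mathbb P_1$ elements on a conforming shape-regular simplicial mesh with smallest element diameter $h$. The subdomains are connected unions of elements, of any shape. The medium satisfies two conditions.

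- The coefficient $\alpha\ge1$ is constant on each element and equals $1$ outside the *inclusions* $I_1,I_2,\dots$. These are closed connected unions of elements that do not meet $\partial\Omega$ and lie at mutual distance at least $\delta>0$.
- All subdomains and inclusions have diameter at most $\ell$, where $1/\ell$ is an integer and $\delta\le\ell$.

No upper bound on $\alpha$ is assumed, and the inclusions may touch or cross the interface.

Let $c$ run over the vertices of the Cartesian grid of width $\ell$ on $\overline\Omega$. Let $Q_c$ be the closed axis-parallel square or cube of side $8\ell$ centered at $c$, and set

$$
\omega_c=\{s:\ \overline{\Omega^s}\cap Q_c\ne\emptyset\}.
$$

Call $c$ *interior* if $Q_c\cap\partial\Omega=\emptyset$. In this section, $C$ depends only on the shape regularity of the mesh.

Let $\psi_c$ be the multilinear hat functions of the grid. Choose a point $o_j\in I_j$, and put $\zeta_j=\max\{0,1-2\operatorname{dist}(\cdot,I_j)/\delta\}$. With $\mathcal I_h$ the nodal interpolant, define

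$$
\chi_c=\mathcal I_h\Big(\psi_c+\sum_j\zeta_j\,\big(\psi_c(o_j)-\psi_c\big)\Big). \tag{4.3}
$$

**Proposition 4.2.** *For these media and patches, (A6) holds with the following constants.*

1. *For any coarse space satisfying (4.1), $K\le C\delta^{-2}$.*
2. *If $\operatorname{range}(U)$ also contains the interface values of $\chi_c$ for every interior $c$, then $K\le C(\ell/\delta)^2$.*
3. *Suppose that each vector $R^{s\top}D^s\mathbf 1$ is constant on the interface nodes of each inclusion. Then the natural coarse space gives $K\le C(\ell/h)^2$.*

With multiplicity scaling, the condition in case 3 holds if all interface nodes of any one inclusion belong to the same set of subdomains. For example, an inclusion may touch, or repeatedly cross, the face between two subdomains.

*Proof.* Each subdomain meets at most $C$ of the sets $Q_c$, so $\nu\le C$.

The sets $\{\zeta_j>0\}$ are disjoint. On each of them, the function interpolated in (4.3) is a convex combination of $\psi_c$ and $\psi_c(o_j)$. This function is Lipschitz with constant $C/\delta$, and it vanishes beyond distance $5\ell/2$ from $c$ in the maximum norm. Hence the following holds with $\gamma=C/\delta$:

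> (∗) The finite element functions $\chi_c$ take values in $[0,1]$ and sum to $1$ at every node in $\Omega$. Each $\chi_c$ is supported in $Q_c$, is constant on every inclusion, and satisfies $|\nabla\chi_c|\le\gamma$.

Let $a(v,v)=\int_\Omega\alpha|\nabla v|^2$. Given an interface vector $y$, let $v$ be its finite element extension of minimal energy, so that $a(v,v)=\|y\|_A^2$.

*Case 2.* Let $\bar v_c$ be the mean of $v$ on $Q_c$ if $c$ is interior, and $0$ otherwise. The functions $v_c=\mathcal I_h(\chi_c(v-\bar v_c))$ vanish on $\partial\Omega$, and

$$
v=\sum_c\bar v_c\chi_c+\sum_cv_c .
$$

Taking interface values gives $y=u+\sum_cy_c$, with $u\in\operatorname{range}(U)$, $y_c\in Y_c$, and $\|y_c\|_A^2\le a(v_c,v_c)$.

On an element of an inclusion, $\chi_c$ is constant, so $|\nabla v_c|\le|\nabla v|$. On any other element $e$, we have $\alpha=1$. Nodal interpolation of quadratic polynomials is stable in the $H^1(e)$ seminorm, by scaling and equivalence of norms. Thus

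$$
\|\nabla v_c\|_{L^2(e)}\le C\big(\|\nabla v\|_{L^2(e)}+\gamma\|v-\bar v_c\|_{L^2(e)}\big).
$$

Moreover, $\|v-\bar v_c\|_{L^2(Q_c\cap\Omega)}\le C\ell\|\nabla v\|_{L^2(Q_c\cap\Omega)}$. For interior $c$, this is Poincaré's inequality. Otherwise it is Friedrichs' inequality, because a whole face of the box $Q_c\cap\overline\Omega$ lies in $\partial\Omega$. The bounded overlap of the $Q_c$ and $\alpha\ge1$ give

$$
\sum_ca(v_c,v_c)\le C(1+\gamma^2\ell^2)\,a(v,v). \tag{4.4}
$$

*Case 1.* Take $\bar v_c=0$ for all $c$, and apply Friedrichs' inequality on $\Omega$ after summing over $c$. The constant in (4.4) becomes $C(1+\gamma^2)$.

*Case 3.* Define finite element functions $\phi^s$, vanishing on $\partial\Omega$, by their nodal values. On the interface, $\phi^s$ equals $R^{s\top}D^s\mathbf 1$. On an inclusion that contains interface nodes, it takes their common value. At the remaining nodes, it equals $1$ in $\Omega^s$ and $0$ elsewhere.

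An inclusion without interface nodes lies in one subdomain, so $\phi^s$ is constant on every inclusion. The $\phi^s$ are nonnegative and sum to $1$ at every node in $\Omega$. The support of $\phi^s$ lies within distance $2\ell$ of $\Omega^s$.

Assign each $s$ to a grid vertex within distance $\ell/2$ of $\Omega^s$ in the maximum norm. Redefine $\chi_c$ as the sum of the $\phi^s$ assigned to $c$. Then (∗) holds with $\gamma=C/h$. If $c$ is interior, the subdomains assigned to it do not meet $\partial\Omega$, so $\mathbf 1\in\operatorname{Ker}(S^s)$ for each of them. The interface values of $\chi_c$ therefore lie in the natural coarse space, and the proof of (4.4) applies. □

Lemma 4.1 and Proposition 4.2 give the following result.

**Corollary 4.3.** *In the setting of this section, suppose that each patch contains at most $N_{\rm loc}$ subdomains. Suppose also that each problem (4.2) has at most $\hat m\ge1$ eigenvalues in $(0,\sigma]$. Then Theorem 3.1 and Corollary 3.2 hold with $\lambda_{\min}=1$, with $K$ as in Proposition 4.2, and with*

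$$
\Theta=\sqrt K\Big(N_{\rm loc}\,\hat m+\sqrt{\mathcal N/\sigma}\Big).
$$

The number $\hat m$ may depend on $\alpha$, but it need not exceed the largest number of interface unknowns of a subdomain. Fix $\tau$, and consider a family of problems with boundedly many subdomains and interface unknowns per patch. If case 2 applies with $\ell/\delta$ bounded, or case 3 with $\ell/h$ bounded, both variants converge in $O(\log(2/\varepsilon))$ iterations, uniformly in $N$ and $\alpha$.

### 4.3. Connection with previous work

GenEO [13] computes the eigenvectors of (4.2) with $\lambda_j^s\le\sigma$ and deflates them. PPCG then needs $O(\sqrt{\mathcal N/\sigma}\log(2/\varepsilon))$ iterations. When $K$ and $N_{\rm loc}$ are bounded and $\tau$ is fixed, Corollary 4.3 shows that omitting the eigenvalue computation costs $O(\hat m)$ additional iterations per halving of the error, up to a constant factor. Under these conditions, it confirms the expectation stated in [12, section 4.3] that the adaptive algorithm converges fast without this computation.

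The use of a partition of unity that is flat on the inclusions comes from the analysis of overlapping Schwarz methods by Graham, Lechner, and Scheichl [6], and Proposition 4.2 is an argument of that type. What is new is that such a decomposition controls an algorithm that performs no solves on the patches.

For ordinary PCG, Theorem 2.1 is closely related to the Gauss–Radau and residual smoothing bounds of Meurant and Tichý [10]. Weighted sums of residuals are also a standard tool in proofs of acceleration [4, 7, 8]. Theorem 2.1 identifies the best bound that depends only on $\lambda_{\min}$ and the test values, and it allows multipreconditioned steps.

## 5. Examples and lower bounds

### 5.1. Comparison with PPCG

**Proposition 5.1.** *Let $N=q^2$ with $q$ even. There is a two-dimensional problem as in section 4.2, with $N$ subdomains, multiplicity scaling, and the natural coarse space, that has the following properties. Assumptions (A1)–(A6) hold with $\lambda_{\min}=1$ and with $K$ and $\Theta$ bounded by an absolute constant. For some right-hand side, PPCG needs at least $N/2$ iterations to halve the error.*

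*Proof.* Divide the unit square into $N$ equal squares, colored as a checkerboard. Mesh each of them by $3\times3$ squares cut into two triangles. Number the black subdomains by $j=1,\dots,J$, where $J=N/2$. In the $j$th one, choose a side on the interface. Let $I_j$ be the triangle of that subdomain that rests on the middle third of this side, and set $\alpha=\vartheta^j$ on $I_j$, with $\vartheta>1$.

Case 3 of Proposition 4.2 applies with $\ell=2/q$ and $\ell/h=3\sqrt2$. Take $L^s=H^s$, so that $m_s\le12$ and $\Lambda=0$. Each patch has a bounded number of subdomains, so $K$ and $\Theta$ are bounded independently of $N$ and $\vartheta$.

Now fix $N$, and write $\simeq$ for two-sided bounds with constants independent of $\vartheta$. Let $g_j$ be the difference of the coordinate vectors of the two interface nodes of $I_j$. The $g_j$ are mutually orthogonal and lie in $\mathcal R$, which does not depend on $\vartheta$. We have

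$$
\|y\|_A^2\simeq|y|^2+\sum_j\vartheta^j\langle g_j,y\rangle^2 .
$$

Indeed, the lower bound holds for the energy of any extension of $y$. For the upper bound, give the third vertex of $I_j$ the value of one of the other two, and give all other interior nodes the value zero.

Next, $\|r\|_H\simeq|r|$ on $\mathcal R$. The upper bound holds because $S^s$ increases with $\vartheta$ and has a fixed kernel. For the lower bound, every interface node belongs to a white subdomain. There $S^s$ does not depend on $\vartheta$, and $S^{s\dagger}$ is positive definite on $\operatorname{range}(S^s)$, which contains $D^sR^sr$.

By the min–max principle, the $J$ largest eigenvalues $\lambda_1\le\dots\le\lambda_J$ of the preconditioned operator satisfy $\lambda_j\simeq\vartheta^j$. For large $\vartheta$ they are distinct. Put

$$
l_j=\prod_{i\ne j}\frac{\lambda_i}{\lambda_i-\lambda_j}.
$$

As $\vartheta\to\infty$, $l_1\to1$ and $l_j\to0$ for $j>1$.

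Choose the right-hand side so that $d_0$ is a sum of corresponding eigenvectors, with squared $A$-norms $|l_j|$. After $k<J$ iterations, the PPCG error is $\pi(\Pi HA)d_0$ for a polynomial $\pi$ of degree less than $J$ with $\pi(0)=1$. Lagrange interpolation and the Cauchy–Schwarz inequality give

$$
1=\sum_jl_j\pi(\lambda_j)\le\|d_0\|_A\|d_k\|_A .
$$

Hence $\|d_k\|_A/\|d_0\|_A\ge1/\sum_j|l_j|$, which exceeds $1/2$ for large $\vartheta$. □

The contrast in this example grows with $N$. The example shows that no estimate that also holds for PPCG can imply Corollary 3.2.

### 5.2. Optimality of the bound for passed tests

**Proposition 5.2.** *Fix $\lambda_{\min}>0$ and positive numbers $t_0,\dots,t_{k-1}$. Over all problems that satisfy (A1)–(A4) and produce these test values, the supremum of $\|d_k\|_A/\|d_0\|_A$ is $(1+\xi_k^2)^{-1/2}$.*

*Proof.* Let $\mu>\lambda_{\min}$, and define $\xi_i$ by (2.2) with $\mu$ in place of $\lambda_{\min}$. Set $\Delta_k=1$ and, for $i=k,\dots,1$,

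$$
\rho_i=\frac{\mu}{\xi_i-\xi_{i-1}}\sum_{j=i}^k\xi_j\Delta_j,\qquad \Delta_{i-1}=t_{i-1}\rho_i .
$$

Let $\rho_0>0$. In $\mathbb R^{k+1}$, with coordinate vectors $e_0,\dots,e_k$, put $r_i=\sqrt{\rho_i}\,e_i$, $r_{k+1}=0$, and

$$
A=\sum_{j=0}^k\Delta_j^{-1}(r_j-r_{j+1})(r_j-r_{j+1})^\top .
$$

Take $N=1$, $H=I$, $n_0=0$, $b=r_0$, and $x_0=0$.

The vectors $r_j-r_{j+1}$ form a basis, so the $w_j=A^{-1}(r_j-r_{j+1})$ are $A$-orthogonal with $\|w_j\|_A^2=\Delta_j$. Thus $\langle r_i,w_j\rangle$ equals $\Delta_j$ for $i\le j$ and $0$ for $i>j$. In particular, $w_j\in\operatorname{span}\{r_0,\dots,r_j\}$. By induction, the algorithm produces these steps and residuals, and hence the prescribed test values.

The entries of $A^{-1}$ are $(\rho_i\rho_j)^{-1/2}\sum_{l\ge\max(i,j)}\Delta_l>0$. Let $B$ be its block with indices $1,\dots,k$. The vector $\bar r$ in the proof of Theorem 2.1 satisfies $A^{-1}\bar r=\sum_{j\le k}\xi_jw_j$. By the definition of $\rho_i$,

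$$
\mu\langle r_i,A^{-1}\bar r\rangle=\langle r_i,\bar r\rangle\qquad(1\le i\le k).
$$

So the coordinates $1,\dots,k$ of $\bar r$ form a positive eigenvector of $B$ with eigenvalue $1/\mu$. By the Perron–Frobenius theorem, this is the largest eigenvalue of $B$. As $\rho_0\to\infty$, the remaining entries of $A^{-1}$ tend to zero. Therefore (A4) holds for large $\rho_0$.

Finally, $|\bar r|^2=\mu\|\bar r\|_{A^{-1}}^2$. The computation in Theorem 2.1 then gives the equality $\|d_0\|_A^2=(1+\xi_k^2)\|d_k\|_A^2$. Let $\mu\downarrow\lambda_{\min}$. □

If all $t_i$ equal $\tau$, then $\xi_{i+1}/\xi_i\to1+\sqrt{\lambda_{\min}\tau}$. The rate per passed test in (1.2) is therefore optimal.

### 5.3. Optimality of the factor $M\sqrt K$

**Proposition 5.3.** *Let $m,k\ge1$ be integers, and let $\kappa\ge1$. There is a system of the algebraic form (4.1) that satisfies (A1)–(A6) with $\lambda_{\min}=1$, $\Lambda=0$, $M=4m$, and $K=10\kappa$, such that, for both variants and every $\tau$,*

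$$
\|d_k\|_A\ge\tfrac16\exp\Big(-\frac{26\,k}{M\sqrt K}\Big)\|d_0\|_A .
$$

*Proof.* Take $n=Jm$ unknowns $y(1),\dots,y(n)$, grouped into $J\ge2$ consecutive blocks of size $m$. For $1\le s<n$, subdomain $s$ contains the unknowns $s$ and $s+1$. Let $n_j\in\{1,2\}$ be the number of subdomains that contain unknown $j$. Use multiplicity scaling, and set

$$
\|y\|_{A^s}^2=\gamma_s\big(y(s)-y(s+1)\big)^2+\frac1{m\kappa}\Big(\frac{y(s)^2}{n_s}+\frac{y(s+1)^2}{n_{s+1}}\Big).
$$

Here $\gamma_s=1$ if $m$ divides $s$, and $\gamma_s=\gamma\ge m$ otherwise. All $S^s$ are positive definite, and $U$ is taken empty. Assumption (A5) holds with $m_s=2$ and $\Lambda=0$.

Let $\omega_c$ consist of the subdomains that meet block $c$. There are at most $m+1$ of them, so $M=4m$ and $\nu=2$ are admissible. Let $y_c$ equal $y$ on block $c$ and zero elsewhere. Let $\mathcal E_c$ be the sum of the terms of $\|y\|_A^2$ that involve only unknowns of block $c$. For $j$ in this block,

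$$
y(j)^2\le\frac2m\sum_{l\in\text{block }c}y(l)^2+2m\sum_{l,\,l+1\in\text{block }c}\big(y(l)-y(l+1)\big)^2\le2\kappa\,\mathcal E_c .
$$

Hence $\|y_c\|_A^2\le(1+4\kappa)\mathcal E_c$, and (A6)(b) holds with $C_0=5\kappa$. Lemma 4.1 gives (A4) and (A6)(a).

Let $b$ be the first coordinate vector, and let $x_0=0$. Multiplication by $A$ or by any $H^s$ extends a support by at most one index. So $x_k$ is supported in the first $2k$ unknowns, and $d_k=x_*$ on all blocks $c>j_0:=\lceil2k/m\rceil$.

As $\gamma\to\infty$, $x_*$ converges to a vector that is constant on each block. Its values $X_c$ minimize $\mathcal Q(X)-2X_1$, where

$$
\mathcal Q(X)=\kappa^{-1}\sum_{c=1}^JX_c^2+\sum_{c=1}^{J-1}(X_c-X_{c+1})^2 .
$$

Also, $\|d_0\|_A^2=x_*(1)$ tends to $X_1=\mathcal Q(X)$. The optimality conditions give $X_c\propto\cosh((J+\frac12-c)\varphi)$, where $2\sinh(\varphi/2)=\kappa^{-1/2}$. In particular, $\varphi\le\kappa^{-1/2}$.

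As $J\to\infty$, $X_c/X_1$ tends to $e^{-(c-1)\varphi}$ and is bounded by twice this value. The fraction of $\mathcal Q(X)$ made of terms that involve only blocks $c>j_0$ therefore tends to $e^{-2j_0\varphi}$. Choosing first $J$ and then $\gamma$ large enough gives

$$
\frac{\|d_k\|_A}{\|d_0\|_A}\ge\tfrac12e^{-j_0\varphi}\ge\frac1{2e}\exp\Big(-\frac{2k}{m\sqrt\kappa}\Big).
$$

The result follows from $2e<6$ and $8\sqrt{10}<26$. □

For $\tau=\infty$, every global test fails. Theorem 3.1 is then attained on this family, up to absolute constants in the exponent and the prefactor.

## 6. Conclusion and perspectives

The convergence theorem of adaptive MPCG has been extended to every sequence of test outcomes. Passed tests reduce the error at the optimal rate $(1+\sqrt{\lambda_{\min}\tau})^{-1}$. Failed tests reduce it at a rate governed by the number of outlying modes in one patch, the stability of the patch decomposition, and the remaining spectrum. For the media and coarse spaces in cases 2 and 3 of Proposition 4.2, with bounded local problem sizes and length ratios, this gives iteration counts independent of the contrast and of the number of subdomains. PPCG has no such bound.

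Several questions remain. The numerical constants in Theorem 3.1 have not been optimized. The terms $\sqrt{K\Lambda/\lambda_{\min}}$ and $K/(\lambda_{\min}\tau)$ are not shown to be necessary. Theorem 3.1 also applies to elasticity and to media with long channels, but no uniform bound on $K$ for small patches is proved here in those cases. Finally, the analysis counts iterations and does not address rounding errors or the cost of the block orthogonalizations.

## References

[1] O. Axelsson and I. Kaporin, *Error norm estimation and stopping criteria in preconditioned conjugate gradient iterations*, Numer. Linear Algebra Appl., 8 (2001), pp. 265–286.

[2] C. Bovet, A. Parret-Fréaud, N. Spillane, and P. Gosselet, *Adaptive multipreconditioned FETI: Scalability results and robustness assessment*, Comput. & Structures, 193 (2017), pp. 1–20.

[3] R. Bridson and C. Greif, *A multipreconditioned conjugate gradient algorithm*, SIAM J. Matrix Anal. Appl., 27 (2006), pp. 1056–1068.

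[4] Y. Drori and A. B. Taylor, *Efficient first-order methods for convex minimization: A constructive approach*, Math. Program., 184 (2020), pp. 183–220.

[5] P. Gosselet, D. Rixen, F.-X. Roux, and N. Spillane, *Simultaneous FETI and block FETI: Robust domain decomposition with multiple search directions*, Internat. J. Numer. Methods Engrg., 104 (2015), pp. 905–927.

[6] I. G. Graham, P. O. Lechner, and R. Scheichl, *Domain decomposition for multiscale PDEs*, Numer. Math., 106 (2007), pp. 589–626.

[7] S. Karimi and S. A. Vavasis, *A unified convergence bound for conjugate gradient and accelerated gradient*, arXiv:1605.00320, 2016.

[8] I. Kuruzov, I. Dorofeev, and A. Gasnikov, *Forgetting matters: When subspace optimization accelerates without the strong convexity parameter*, arXiv:2611.00727, 2026.

[9] J. Mandel, *Balancing domain decomposition*, Comm. Numer. Methods Engrg., 9 (1993), pp. 233–241.

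[10] G. Meurant and P. Tichý, *Approximating the extreme Ritz values and upper bounds for the A-norm of the error in CG*, arXiv:1810.02127, 2018.

[11] P. Soliman, F. Cumaru, and A. Heinlein, *Sharpened PCG iteration bound for high-contrast heterogeneous scalar elliptic PDEs*, arXiv:2511.12726, 2025.

[12] N. Spillane, *An adaptive multipreconditioned conjugate gradient algorithm*, SIAM J. Sci. Comput., 38 (2016), pp. A1896–A1918.

[13] N. Spillane and D. J. Rixen, *Automatic spectral coarse spaces for robust FETI and BDD algorithms*, Internat. J. Numer. Methods Engrg., 95 (2013), pp. 953–990.

[14] A. Toselli and O. Widlund, *Domain Decomposition Methods—Algorithms and Theory*, Springer Ser. Comput. Math. 34, Springer, Berlin, 2005.

[15] A. van der Sluis and H. A. van der Vorst, *The rate of convergence of conjugate gradients*, Numer. Math., 48 (1986), pp. 543–560.
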